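# Limits on the optimal design of Gaussian rough surfaces in weakly absorbing two-layer solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the mean reflectivity can be lowered in the random surface design problem of Li, Bao, Cao and Lin when the material loss $\delta$ is small. We treat the two-layer Helmholtz model at fixed period, frequency and incident angle. With their Gaussian covariance and a fixed number of Karhunen–Loève terms, every admissible design has mean reflectivity at least $1-C\sqrt\delta$. The order $\sqrt\delta$ is attained when a retained harmonic couples the incident wave to a guided mode. The obstruction is the constant Karhunen–Loève term: at a simple resonance of this kind, deleting that term allows the mean absorptance to stay bounded below as $\delta\to0$. We then optimize over all non-crossing stationary Gaussian interfaces of bounded degree and variance above a flat mirror. Near a simple nondegenerate resonance we find the exact limit of the optimal absorptance. It never exceeds a sharp universal constant, about $0.783$, whereas a non-Gaussian stationary interface reaches $1$.

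**AMS subject classifications:** 35J05, 35Q60, 35R60, 49Q10, 60G15, 78A45

**Key words:** Optimal design, random rough surface, solar cell, Helmholtz equation, spectral averaging, guided mode.

## 1 Introduction

Near its band edge, the active layer of a thin-film solar cell absorbs little light. Random surface textures are an inexpensive way to keep the light in the layer for longer, and their merit relative to periodic gratings has long been debated [3]. Bao, Cao, Lin and van Wyk [1] posed the choice of texture statistics as a PDE-constrained optimization problem. Li, Bao, Cao and Lin [11] treated several random surfaces at once and gave a stochastic gradient method for finding their rms heights and correlation lengths. Their convergence theorem concerns the gradient of the objective. It leaves open how small the objective can be, and how much is lost by using a Gaussian covariance.

The known limits on light trapping answer a different question. They rest on ray optics [16] or on coupled-mode models averaged over frequency [6, 17]. At one frequency they permit complete absorption, which a critically coupled resonance achieves [8]. Rigorous stability bounds are available for nontrapping random media [12] and for random perfectly conducting gratings [2], but a high-index layer traps waves. For trapping scatterers, Lafontaine, Spence and Wunsch [10] bound the resolvent outside a small set of frequencies, which does not exclude a design tuned to the working frequency. We know of no earlier lower bound for the design problem of [1, 11].

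We consider one absorbing layer on a mirror, as in Example 1 of [11]. The period, frequency and angle are fixed, and $\delta$ measures the loss in the layer. We prove three results.

1. **A bound for arbitrary spectra** (Theorem 3.1). For independent stationary Gaussian surfaces of bounded expected height, the mean absorptance is at most $C(\delta+\sqrt\delta\,\omega/s)$. Here $s$ is the standard deviation of the average layer thickness, and $\omega$ measures the remaining roughness. The roughness need not be small, and $C$ is independent of slopes, correlation lengths and the number of Karhunen–Loève terms.

2. **The optimal value for the family of [11]** (Theorem 4.1). With a fixed number of terms, the best mean absorptance is $O(\sqrt\delta)$. It has exact order $\sqrt\delta$ when a retained harmonic couples to a guided mode, and exact order $\delta$ when no guided mode is matched. In the first case, if the resonance is simple, deleting the constant term raises it to order one (Proposition 4.2).

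3. **A ceiling for Gaussian textures** (Theorem 5.1). Suppose the mirror is flat and the resonance is simple and nondegenerate. The optimum over all non-crossing stationary Gaussian interfaces of bounded degree and variance has an explicit limit. This limit is at most $\mathcal A(0)\approx0.783$, and no smaller constant holds for all such cells.

The constants $C$ depend on the period and are not computed. The results therefore concern weak absorption and do not constrain the particular values reported in [11].

The proof of the first result combines the Rellich multiplier of Chandler-Wilde and Monk [5] with spectral averaging, an idea from the theory of random Schrödinger operators [7, 15]. The constructions use a Lyapunov–Schmidt reduction. The resulting Lorentzian line shape is classical [8], and related expansions near guided modes appear in [9, 13]. Suppressing long-wave fluctuations is also the principle of hyperuniform textures [14]. Theorem 3.1 shows that, in the present model, suppressing the constant term is necessary for absorption of order one.

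Section 2 sets up the model. Section 3 proves the general bound, and Section 4 applies it to the family of [11]. Section 5 treats general Gaussian spectra, and Section 6 gives two examples.

## 2 Mathematical formulation of the design problem

### 2.1 The scattering problem

We take the period as the unit of length. The mirror $\Gamma_1$ is the graph of a periodic $C^2$ function $f_1$. The interface $\Gamma_2$ is the graph of a continuous periodic function $h=d+f_2$, where $d>0$. Let $\chi$ be the indicator of $\{x_2<h(x_1)\}$. In TE polarization the total field satisfies
$$\Delta u+\big(k^2+(\mu+i\delta)\chi\big)u=0\ \text{ above }\Gamma_1,\qquad u=0\ \text{ on }\Gamma_1. \tag{2.1}$$
Here $k$ is the wavenumber of the upper medium, $\mu>0$ is the contrast, and $0<\delta\le1$ is the loss. Equation (2.1) remains meaningful when the two graphs cross, as Gaussian samples may.

The incident wave is $e^{i(\tau x_1-\eta_0x_2)}$, with $\tau=k\sin\theta$ and $|\theta|<\pi/2$. Put
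$$\kappa_n=\tau+2\pi n,\qquad \eta_n=\sqrt{k^2-\kappa_n^2},\qquad \mathcal N=\{n:|\kappa_n|<k\}.$$
As in [11], we assume $\eta_n\ne0$, and we take $\eta_n$ positive or positive imaginary.

Choose $b$ above both surfaces and let $D=\{0<x_1<1,\ f_1<x_2<b\}$. Let $X$ be the space of $\tau$-quasi-periodic $H^1(D)$ functions vanishing on $\Gamma_1$, extended by zero below it. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $v_n=\int_0^1v(x_1,b)e^{-i\kappa_nx_1}dx_1$. The weak problem is
$$a_\delta(u,v):=(\nabla u,\nabla v)-\big((k^2+(\mu+i\delta)\chi)u,v\big)-\sum_n i\eta_nu_n\bar v_n=-2i\eta_0e^{-i\eta_0b}\,\bar v_0 \tag{2.2}$$
for all $v\in X$. It is Fredholm of index zero, and uniqueness follows from (3.4) below. Let $R$ be the reflectivity. The imaginary part of (2.2) with $v=u$ gives the absorptance
$$A:=1-R=\frac{\delta}{\eta_0}\|\chi u\|^2\in[0,1]. \tag{2.3}$$

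On almost every vertical line, $|v(x_1,y)-v(x_1,y')|\le|y-y'|^{1/2}\|\partial_2v(x_1,\cdot)\|_{L^2}$. Hence replacing $h$ by $h+f$ changes $(\chi u,v)$ by
$$\int_0^1 f(x_1)\,(u\bar v)(x_1,h(x_1))\,dx_1+O\big(\|f\|_\infty^{3/2}\big)\|u\|_X\|v\|_X. \tag{2.4}$$
The integral is $O(\|f\|_\infty)\|u\|_X\|v\|_X$.

### 2.2 The random surfaces

Let $f_1,f_2$ be independent centered stationary Gaussian processes. Their Karhunen–Loève expansions are the Fourier series $f_j=\sum_p\hat f_{j,p}e^{2\pi ipx_1}$. The coefficients with $p\ge0$ are independent, real Gaussian for $p=0$ and circular complex Gaussian for $p\ge1$. Write $S_{j,p}=\mathbb E|\hat f_{j,p}|^2$, and set
$$g_j=f_j-\hat f_{j,0},\qquad t=\hat f_{2,0}-\hat f_{1,0},$$
$$s^2=\mathbb E t^2=S_{1,0}+S_{2,0},\qquad \omega=\mathbb E\|g_1\|_\infty+\sup_{p\ge1}\sqrt{S_{2,p}}.$$
The variable $t$ is independent of $(g_1,g_2)$. A vertical translation does not change $A$, so the two profiles may be replaced by $g_1$ and $d+t+g_2$.

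The design family of [11] has Gaussian covariance, which we periodize, with rms height $\alpha_j^{(1)}$ and correlation length $\alpha_j^{(2)}$. It is truncated at a fixed order $P$:
$$S_{j,p}=\sqrt\pi\,\big(\alpha_j^{(1)}\big)^2\alpha_j^{(2)}e^{-(\pi p\alpha_j^{(2)})^2}\quad(0\le p\le P),\qquad S_{j,p}=0\quad(p>P). \tag{2.5}$$
Our upper bounds for this family use only the truncation and the inequalities $S_{j,p}\le S_{j,0}\le C$. The first inequality holds for every nonnegative covariance function.

### 2.3 The design problem and resonant orders

Problem (I) of [11] is to minimize $Q(\boldsymbol\alpha)=\mathbb E[R]$ over $\big((0,\alpha_1^{\max})\times(0,\alpha_2^{\max})\big)^2$. We denote the infimum by $Q^*_\delta$.

Let $\beta_n=\sqrt{k^2+\mu-\kappa_n^2}$. We call an order $m$ *resonant* if
$$k^2<\kappa_m^2<k^2+\mu\quad\text{and}\quad\beta_m\cot\beta_md=-|\eta_m|.$$
This means that the flat lossless layer has a guided mode with horizontal wavenumber $\kappa_m$. The resonant orders form a finite set $\mathcal M$, and $0\notin\mathcal M$. The thicknesses $d$ with $\mathcal M\ne\emptyset$ are isolated, and we call them resonant too.

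## 3 A lower bound for the mean reflectivity

**Theorem 3.1.** *Let $f_1,f_2$ be as in Section 2.2, with arbitrary spectra and with $C^2$ and continuous paths, respectively. Suppose that $\mathbb E\|f_j\|_\infty\le M$ and $s>0$. Then, for $0<\delta\le1$,*
$$1-\mathbb E[R]\le C\Big(\delta+\frac{\min\{\delta,\omega^2\}}{s}\Big)\le C\Big(\delta+\sqrt\delta\,\frac\omega s\Big), \tag{3.1}$$
*where $C$ depends only on $k,\theta,\mu,d$ and $M$.*

We first fix $g_1,g_2$ and let $t$ vary in an interval $I$ of length one. Let $H\ge1$ bound $|g_1|$ and $|d+t+g_2|$ for $t\in I$, and take $b=H+2$. The symbol $C_H$ denotes a quantity bounded by $Ce^{CH}$. Fix a smooth cutoff $\zeta(x_2)$ equal to $1$ for $x_2\le H$ and to $0$ for $x_2\ge H+1$.

Let $\langle\chi\rangle(x_2)$ be the horizontal average of $\chi$. On the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, let $z$ be the $H^2$ solution of $-\Delta z=\chi-\langle\chi\rangle$. Changing $t$ only translates $z$, so
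$$\Omega:=\|g_1\|_\infty+\|z\|_{L^2((\mathbb R/\mathbb Z)\times\mathbb R)}$$
does not depend on $t$.

**Proposition 3.2.** *There is a function $\rho\ge1$ on $I$, with $\int_I\rho\,dt\le C_H$, such that*
$$A(t)\le C_H\,\delta\,\rho(t), \tag{3.2a}$$
$$A(t)\le C_H\big(\delta+\Omega^2\rho(t)\big). \tag{3.2b}$$

### 3.1 Proof of estimate (3.2a)

The first step shows that a large field must be large on the interface.

**Lemma 3.3.** *Let $\nu\in\{0,\mu\}$ and $\sigma\in L^2(D)$, and let $\sigma_b$ be a linear combination of $e^{i\kappa_nx_1}$, $n\in\mathcal N$. Suppose that $u\in X$ solves $-\Delta u-(k^2+\nu\chi)u=\sigma$, with $\partial_2u=\sum_ni\eta_nu_ne^{i\kappa_nx_1}+\sigma_b$ on $x_2=b$. Then*
$$\|u\|^2\le C_H\Big(\nu\int_{\Gamma_2}|u|^2dx_1+\|\sigma\|^2+\|\sigma_b\|_{L^2(0,1)}^2\Big).$$

*Proof.* Subtracting $(x_2-b)(1-\zeta)\sigma_b$ reduces the claim to $\sigma_b=0$. Then $u$ extends across $x_2=b$ by its Rayleigh series, and elliptic regularity gives $u\in H^2(D)$. Testing with $u$ gives
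$$\sum_{n\in\mathcal N}\eta_n|u_n|^2\le\|\sigma\|\|u\|,\qquad \int_D|\nabla u|^2-(k^2+\nu\chi)|u|^2\,dx\le\|\sigma\|\|u\|. \tag{3.3}$$
Put $y=x_2+H\ge0$. Multiply the equation by $2y\partial_2\bar u$, take real parts and integrate by parts. The term containing $\chi$ is integrated along vertical lines, so $\Gamma_2$ needs no smoothness. We obtain
$$\begin{aligned}2\|\partial_2u\|^2+\int_{\Gamma_1}y|\nabla u|^2dx_1={}&\nu\int_{\Gamma_2}y|u|^2dx_1+2(b+H)\sum_{n\in\mathcal N}\eta_n^2|u_n|^2\\&+\int_D|\nabla u|^2-(k^2+\nu\chi)|u|^2\,dx+2\operatorname{Re}(\sigma,y\partial_2u).\end{aligned}$$
Here we used that the integral of $|\partial_2u|^2-|\partial_1u|^2+k^2|u|^2$ over $x_2=b$ equals $\sum_n(|\eta_n|^2+\eta_n^2)|u_n|^2$. Now drop the mirror term and apply (3.3), the bound $\eta_n\le k$ on $\mathcal N$, and the Poincaré inequality $\|u\|\le(b+H)\|\partial_2u\|$. Young's inequality finishes the proof. ∎

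Suppose that $a_\delta(u,v)=(\sigma,v)$ for all $v\in X$. The lemma with $\nu=0$ gives $\|u\|^2\le C_H(\|\sigma\|^2+\|\chi u\|^2)$, and imaginary parts give $\delta\|\chi u\|^2\le\|\sigma\|\|u\|$. Therefore
$$\|u\|\le C_H\delta^{-1}\|\sigma\|. \tag{3.4}$$

**A loss of finite rank.** Let $K=2(k^2+\mu)+1$. Take the Neumann eigenfunctions of the rectangle $(0,1)\times(-H,b)$ with eigenvalues below $K$, and restrict them to $D$. Let $\Pi$ be the orthogonal projection of $L^2(D)$ onto their span. Its rank is at most $CH$. Expanding the zero extension of $v\in X$ in the Neumann basis gives $K\|v\|^2\le\|\nabla v\|^2+K\|\Pi v\|^2$. Thus the Hermitian part $q_t$ of $a_0$ satisfies
$$q_t(v,v)+\tfrac K2\|\Pi v\|^2\ge\tfrac12\|v\|_X^2. \tag{3.5}$$
Define
$$Bv=\big((\sqrt{\eta_n}\,v_n)_{n\in\mathcal N},\ \sqrt\delta\,\Pi v\big),$$
$$\tilde a(w,v)=q_t(w,v)-i(Bw,Bv)=a_0(w,v)-i\delta(\Pi w,v).$$
The operator $B$ does not depend on $t$. If $\tilde a(w,\cdot)=0$, imaginary parts give $Bw=0$, and then $w=0$ by (3.5). So $\tilde a$ is invertible.

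If $a_\delta(u,\cdot)=\tilde a(w,\cdot)$, then $a_\delta(u-w,v)=i\delta((\chi-\Pi)w,v)$. By (3.4),
$$\|u\|\le C_H\|w\|. \tag{3.6}$$
It therefore suffices to estimate solutions for $\tilde a$.

**Lemma 3.4.** *There is a function $\rho\ge1$ with $\int_I\rho\,dt\le C_H$ such that, for every $t\in I$ and every $e\in\mathbb C^{\mathcal N}\oplus\operatorname{ran}\Pi$, the solution of $\tilde a(w,v)=(e,Bv)$ satisfies $\|w\|^2\le C_H\rho(t)|e|^2$.*

*Proof.* Let $V$ be the range of $B$. After projecting, we may assume $e\in V$. By (3.5), $q_t$ is coercive on $\ker B$. Hence for each $\xi\in V$ there is a unique $J_t\xi\in X$ such that $BJ_t\xi=\xi$ and $q_t(J_t\xi,\cdot)$ vanishes on $\ker B$.

Define a Hermitian matrix $Z_t$ on $V$ by $(Z_t\xi,\xi')=q_t(J_t\xi,J_t\xi')$. By (2.4), $q_t$ is $C^1$ in $t$ in operator norm, and hence so are $J_t$ and $Z_t$. Since $\dot J_t\xi\in\ker B$,
$$-(\dot Z_t\xi,\xi)=-\dot q_t(J_t\xi,J_t\xi)=\mu\int_{\Gamma_2}|J_t\xi|^2dx_1\ge0.$$
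For every $v\in X$ we have $q_t(J_t\xi,v)=(Z_t\xi,Bv)$. It follows that $w=J_t(Z_t-i)^{-1}e$. Bounding a nonnegative matrix by its trace gives
$$\mu\int_{\Gamma_2}|w|^2dx_1\le|e|^2\operatorname{tr}\big[-\dot Z_t(1+Z_t^2)^{-1}\big]=-|e|^2\frac{d}{dt}\operatorname{tr}\arctan Z_t.$$
Set $\rho=1-\frac d{dt}\operatorname{tr}\arctan Z_t$. Then $\rho\ge1$ and $\int_I\rho\,dt\le1+\pi\dim V\le C_H$.

Finally, $|Bw|=|(Z_t-i)^{-1}e|\le|e|$. Moving $i\delta\Pi w$ to the right side shows that $w$ satisfies the hypotheses of Lemma 3.3, with $\nu=\mu$ and data bounded by $C|e|$. That lemma gives the claim. ∎

The right side of (2.2) has the form $(e,Bv)$ with $|e|=2\sqrt{\eta_0}$. Lemma 3.4, (3.6) and (2.3) now prove (3.2a).

### 3.2 Proof of estimate (3.2b)

We first extend Lemma 3.4 to a general right side $\ell\in X^*$. By (3.5), the solution of $\tilde a(w_1,v)+\frac K2(\Pi w_1,v)=\ell(v)$ has $\|w_1\|_X\le2\|\ell\|_{X^*}$. If $\tilde a(w,\cdot)=\ell$, then $\tilde a(w-w_1,v)=(e,Bv)$ with $|e|\le K\delta^{-1/2}\|\ell\|_{X^*}$. Lemma 3.4 and (3.6) give
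$$a_\delta(v,\cdot)=\ell\quad\Longrightarrow\quad\delta\|v\|^2\le C_H\,\rho(t)\,\|\ell\|_{X^*}^2. \tag{3.7}$$
We now construct a bounded approximate solution whose residual has size $\Omega$.

Let $\psi$ solve
$$\psi''+\big(\eta_0^2+(\mu+i\delta)\langle\chi\rangle\big)\psi=0,\qquad\psi(0)=0,\quad\psi'(0)=1.$$
Gronwall's inequality gives $C_H^{-1}\le|\psi|^2+|\psi'|^2\le C_H$ on $[-H,b]$. Moreover $\operatorname{Im}(\psi'\bar\psi)(b)=-\delta\int_0^b\langle\chi\rangle|\psi|^2dx_2\le0$, and so
$$|\psi'(b)-i\eta_0\psi(b)|^2\ge|\psi'(b)|^2+\eta_0^2|\psi(b)|^2\ge C_H^{-1}.$$
Hence a multiple $U_0$ of $\psi(x_2)e^{i\tau x_1}$ satisfies the same boundary condition as $u$ on $x_2=b$, and $\|U_0\|_{W^{2,\infty}}\le C_H$.

Put $\Phi=(\mu+i\delta)\zeta U_0$ and $U_1=U_0+z\Phi$. Let $\mathcal L$ be the differential operator in (2.1). We have $\mathcal LU_0=(\chi-\langle\chi\rangle)\Phi=-\Phi\Delta z$, so
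$$\mathcal LU_1=2\operatorname{div}(z\nabla\Phi)-z\Delta\Phi+\big(k^2+(\mu+i\delta)\chi\big)z\Phi.$$
The norm of this expression in $X^*$ is at most $C_H\|z\|$.

It remains to correct the values on the mirror. The $p$th horizontal Fourier coefficient of $z$ vanishes for $p=0$ and is bounded by $(2\pi p)^{-2}$ otherwise. Thus $|z|\le1$. Since $\psi(0)=0$, it follows that $|U_1|\le C_H\|g_1\|_\infty$ on $\Gamma_1$.

Let $U_2$ be the quasi-periodic harmonic function in $D$ equal to $U_1$ on $\Gamma_1$ and to zero on $x_2=b$. The function $|U_2|$ is periodic and subharmonic, so $|U_2|\le C_H\|g_1\|_\infty$. Also $\Delta(\zeta U_2)=2\operatorname{div}(U_2\nabla\zeta)-U_2\Delta\zeta$.

Therefore $U=U_1-\zeta U_2$ belongs to $X$, equals $U_0$ near $x_2=b$, and satisfies
$$\|U\|\le C_H,\qquad\|a_\delta(u-U,\cdot)\|_{X^*}\le C_H\Omega.$$
Applying (3.7) to $u-U$ and using (2.3) proves (3.2b). ∎

### 3.3 Proof of Theorem 3.1

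Put $H_0=1+d+\|g_1\|_\infty+\|g_2\|_\infty$. For $j\in\mathbb Z$, apply Proposition 3.2 on $I_j=[j,j+1]$ with $H=H_0+|j|$. Since $s\le CM$, the density $p_s$ of $t$ satisfies
$$\int_{I_j}p_s\,dt+s\sup_{I_j}p_s+s^{-1}\sup_{I_j}t^2p_s\le Ce^{-cj^2}.$$
Let $\mathbb E_t$ denote expectation over $t$ alone. Summing over $j$ gives
$$\mathbb E_tA\le Ce^{CH_0}\min\Big\{\frac\delta s,\ \delta+\frac{\Omega^2}s\Big\},\qquad\mathbb E_t[t^2A]\le Ce^{CH_0}\delta s. \tag{3.8}$$

We use Gaussian concentration [4, Chapter 5]: a real $L$-Lipschitz function of independent standard normal variables deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2L^2)}$. For the function $\|g_j\|_\infty$, one may take $L$ to be the standard deviation of $g_j(0)$, which is at most $C\,\mathbb E\|g_j\|_\infty$. Hence $\mathbb Ee^{2CH_0}$ is bounded and $\mathbb E\|g_1\|_\infty^4\le C\omega^4$.

To estimate $z$, take the Fourier transform of $\chi-\langle\chi\rangle$ on the cylinder. Plancherel's theorem gives
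$$\|z\|_{L^2}^2=\frac1{2\pi}\sum_{p\ne0}\int_{\mathbb R}\frac{|\Psi_p(\xi)|^2\,d\xi}{(4\pi^2p^2+\xi^2)^2},\qquad\Psi_p(\xi)=\frac1\xi\int_0^1e^{-2\pi ipx_1-i\xi g_2(x_1)}dx_1. \tag{3.9}$$
By stationarity, $\mathbb E\Psi_p(\xi)=0$. The map $g_2\mapsto\Psi_p(\xi)$ is $1$-Lipschitz on $L^2(0,1)$, so it is $\omega$-Lipschitz in the standard normal Karhunen–Loève variables. Thus $\mathbb E|\Psi_p(\xi)|^4\le C\omega^4$, uniformly in $p$ and $\xi$. Minkowski's inequality in (3.9) gives $\mathbb E\|z\|_{L^2}^4\le C\omega^4$, and hence $\mathbb E\Omega^4\le C\omega^4$.

The first inequality in (3.1) now follows from (3.8) by the Cauchy–Schwarz inequality. The second follows from $\min\{\delta,\omega^2\}\le\omega\sqrt\delta$. ∎

## 4 The optimal value of the design problem

**Theorem 4.1.** *Fix $P$ and consider the family (2.5). For all sufficiently small $\delta$, the following hold.*

1. *For every thickness $d$, we have $Q_\delta^*\ge1-C\sqrt\delta$.*
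2. *If $\mathcal M=\emptyset$, then $c\delta\le1-Q_\delta^*\le C\delta$.*
3. *If some $m\in\mathcal M$ has $|m|\le P$, and $\sin\beta_0d\ne0$, then $c\sqrt\delta\le1-Q_\delta^*\le C\sqrt\delta$.*

*The positive constants $c,C$ do not depend on $\delta$.*

The condition $\sin\beta_0d\neq0$ says that the field of the flat cell does not vanish on the interface. The lower bound in part 3 comes from the next construction.

**Proposition 4.2.** *Assume the hypotheses of part 3. Let $f_1=0$ and $f_2=t+\sqrt\delta\,g^*$. Here $g^*$ is a fixed stationary Gaussian trigonometric polynomial with $\hat g^*_0=0$ and $\mathbb E|\hat g_m^*|^2>0$, and $t\sim N(0,s^2)$ is independent of $g^*$. For small $\delta$:*

*(a) If $\sqrt\delta\le s\le1$, then $\mathbb EA\ge c\,\delta/s$.*

*(b) If $\hat g^*_{n-n'}=0$ for all $n,n'\in\mathcal M$, then $\mathbb EA\ge c\min\{1,\delta/s\}$ for all $0\le s\le1$.*

In this construction $\omega\asymp\sqrt\delta$. Part (b) therefore shows that (3.1) is attained, up to a constant, throughout the range $\delta\le s\le1$.

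The case $s=0$ shows how to improve (2.5). If $\mathcal M=\{m\}$, deleting the constant term raises the best absorptance from order $\sqrt\delta$ to order one. If $\mathcal M=\{m,-m\}$, as may happen at normal incidence, it suffices to delete the terms $p=0$ and $p=2|m|$.

### 4.1 Reduction near the flat cell

Let $f_1=0$, write $f=f_2$, fix $b=d+2$, and suppose that $\|f\|_\infty+\delta$ is small. Let $L:X\to X^*$ represent the flat lossless form, and let $L-W$ represent $a_\delta$. By (2.4), $\|W\|\le C(\|f\|_\infty+\delta)$.

The operator $L$ preserves Fourier orders. Its kernel is spanned by $\phi_m=\varphi_m(x_2)e^{i\kappa_mx_1}$, $m\in\mathcal M$, where
$$\varphi_m=\frac{\sin\beta_mx_2}{\sin\beta_md}\quad(x_2\le d),\qquad\varphi_m=e^{-|\eta_m|(x_2-d)}\quad(x_2\ge d).$$
The corresponding blocks of $L$ are Hermitian, so $\langle Lv,\phi_m\rangle=0$ for all $v$. Put $N_m=\int_0^d\varphi_m^2\,dx_2$.

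For $n\notin\mathcal M$, a source $e^{i\kappa_nx_1}$ concentrated on $x_2=d$ produces the trace $G_ne^{i\kappa_nx_1}$ on that line, where
$$G_n=(\beta_n\cot\beta_nd-i\eta_n)^{-1}.$$
This expression is understood as a limit when $\sin\beta_nd=0$. We have $\operatorname{Im}G_n=\eta_n|G_n|^2$ for $n\in\mathcal N$, and $G_n$ is real otherwise. The flat lossless scattering problem has a solution $u^0=\psi_0(x_2)e^{i\tau x_1}$ with
$$\psi_0(d)=-2i\eta_0e^{-i\eta_0d}G_0. \tag{4.1}$$
This value is nonzero exactly when $\sin\beta_0d\ne0$.

Let $X'\subset X$ be the $L^2$-orthogonal complement of $\ker L$. For $\ell\in X^*$, let $L^+\ell\in X'$ solve $\langle LL^+\ell,v\rangle=\ell(v)$ for all $v\in X'$. Write $u=u^0+\sum_{m\in\mathcal M}y_m\phi_m+w$ with $w\in X'$. Then (2.2) becomes $Lw=Wu$. Equivalently, $w=L^+Wu$ and $\langle Wu,\phi_m\rangle=0$ for $m\in\mathcal M$. With $\mathcal T=W(1-L^+W)^{-1}$, this is the finite system
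$$F\mathbf y=-\mathbf e,\qquad F_{mn}=\langle\mathcal T\phi_n,\phi_m\rangle,\quad e_m=\langle\mathcal Tu^0,\phi_m\rangle. \tag{4.2}$$
The same reduction shows that $L-W$ is invertible whenever $F$ is, including when $\delta=0$.

Since $u^0$ and the $\phi_m$ are Lipschitz,
$$F_{mn}=\mu\hat f_{m-n}+O(\|f\|_\infty^2+\delta),\qquad e_m=\mu\psi_0(d)\hat f_m+O(\|f\|_\infty^2+\delta). \tag{4.3}$$
Finally, $u=(1-L^+W)^{-1}(u^0+\sum y_m\phi_m)$. Hence, as $\|f\|_\infty+\delta\to0$,
$$\sqrt A=(1+o(1))\Big(\frac\delta{\eta_0}\sum_{m\in\mathcal M}N_m|y_m|^2\Big)^{1/2}+O(\sqrt\delta). \tag{4.4}$$

### 4.2 Proof of Proposition 4.2

Fix $K_1$ so that the event $\{\|g^*\|_\infty\le K_1,\ |\hat g_m^*|\ge1/K_1\}$ has positive probability, and take $g^*$ in this event. The matrix $T=(\sqrt\delta\,\hat g^*_{n-n'})_{n,n'\in\mathcal M}$ is Hermitian, with norm $O(\sqrt\delta)$. The vector $(\hat f_n)_{n\in\mathcal M}$ has length at least $\sqrt\delta/K_1$. Its inner product with some unit eigenvector $\mathbf v$ of $T$ therefore has modulus at least $c\sqrt\delta$. Let $\lambda$ be the eigenvalue of $\mathbf v$.

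If $|t+\lambda|\le\delta$, then (4.3) gives $|\mathbf v^*F|\le C\delta$ and $|\mathbf v^*\mathbf e|\ge c\sqrt\delta$. Hence $|\mathbf y|\ge c/\sqrt\delta$ by (4.2), and $A\ge c$ by (4.4).

When $s\ge\sqrt\delta$, the conditional probability of $|t+\lambda|\le\delta$ is at least $c\delta/s$. This proves (a). In case (b) we have $\lambda=0$, and the probability is at least $c\min\{1,\delta/s\}$. ∎

### 4.3 Proof of Theorem 4.1

For the family (2.5), the expected heights are uniformly bounded, $\omega\le Cs$, and $\mathbb E\|g_j\|_\infty^4\le Cs^4$. Part 1 follows from Theorem 3.1.

A small mirror profile of degree at most $P$ is flattened by the substitution $x_2\mapsto x_2+f_1(x_1)\zeta_1(x_2)$, where $\zeta_1$ is smooth, $\zeta_1(0)=1$, and $\zeta_1=0$ near $b$. This changes the form by $O(\|f_1\|_\infty)$ in norm. Together with (2.4) and dominated convergence, it shows that for fixed $\delta$ the objective is continuous as either rms height tends to zero. Thus flat surfaces may be used to bound $1-Q^*_\delta$ from below.

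For part 3, take a flat mirror, fix $\alpha_2^{(2)}$, and choose $\alpha_2^{(1)}$ so that $S_{2,0}=\delta$. Proposition 4.2(a) gives $\mathbb EA\ge c\sqrt\delta$.

For part 2, the operator $L$ is invertible. The field of the flat cell converges to $u^0$ as $\delta\to0$, so that cell has $A\ge c\delta$. A Neumann series gives $A\le C\delta$ whenever $t^2+\|g_1\|_\infty^2+\|g_2\|_\infty^2$ is below a fixed threshold. Consequently, for every sample,
$$A\le C\delta+C\big(t^2+\|g_1\|_\infty^2+\|g_2\|_\infty^2\big)A.$$
By (3.8) and the Cauchy–Schwarz inequality, the last term has expectation at most $C\delta s\le C\delta$. ∎

**Remark 4.3.** The convergence theorem of [11] assumes uniformly distributed Karhunen–Loève variables. Part 1 also holds for independent variables of that kind. In that case $|t|+\|g_j\|_\infty\le Cs$, and $t$ has density at most $C/s$. Since $|\Psi_p|\le\|g_2\|_\infty$ in (3.9), we have $\Omega\le Cs$. Proposition 3.2 then gives $\mathbb EA\le C(\delta+\min\{\delta/s,s\})\le C\sqrt\delta$.

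## 5 The optimal value over all Gaussian spectra

We now keep the mirror flat and optimize the mean thickness and each variance $S_p=S_{2,p}$, $0\le p\le P$, separately.

We call a resonant thickness $d$ *regular* if $\mathcal M=\{m\}$ with $|m|\le P$, if $\sin\beta_0d\ne0$, and if
$$\gamma_p:=\mu^2(G_{m+p}+G_{m-p})-2\mu|\eta_m|\ne0\qquad(1\le p\le P).$$
The first condition excludes normal incidence, where resonant orders come in pairs.

All $\gamma_p$ have nonnegative imaginary part. Write $\gamma=\gamma_{|m|}$ and $N=N_m$. Since $|\kappa_{2m}|=|2\kappa_m-\tau|>k$, we have $\operatorname{Im}\gamma=\mu^2\operatorname{Im}G_0>0$. Define
$$r=\frac{\operatorname{Re}\gamma}{\operatorname{Im}\gamma},\qquad\mathcal A(r)=\sup_{\lambda>0,\ v\in\mathbb R}\int_0^\infty\frac{4\lambda x\,e^{-x}\,dx}{(1+\lambda x)^2+(v+r\lambda x)^2}.$$

**Theorem 5.1.** *Let $f_1=0$ and let $d$ be regular. Let $J\subset(0,\infty)$ be a compact interval that contains $d$ in its interior and no other resonant thickness. Fix $M>0$. Let $A_\delta^*$ be the supremum of $\mathbb E[A\mid\min h>0]$ over all stationary Gaussian profiles $h$ of degree at most $P$, with mean in $J$ and all $S_p\le M$. Then*
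$$\lim_{\delta\to0}A_\delta^*=\mathcal A(r)\le\mathcal A(0)=\max_{\lambda>0}\int_0^\infty\frac{4\lambda x\,e^{-x}}{(1+\lambda x)^2}\,dx<1.$$

The conditioning discards samples that meet the mirror. Numerical evaluation of the last integral gives $\mathcal A(0)\approx0.783$, attained at $\lambda\approx1.39$. The proof needs the expansion (4.3) to one more order.

**Lemma 5.2.** *Let $d$ be regular and let $h=d+f$, where $f=t+g$ has degree at most $P$ and $g$ has zero average. As $\|f\|_\infty+\delta\to0$,*
$$F=F_0+o\big(|t|+\|g\|_\infty^2+\delta\big),\qquad F_0:=\mu t+i\delta N+\sum_{p=1}^P\gamma_p|\hat f_p|^2. \tag{5.1}$$
*For each fixed $K_1$, uniformly for $\|g\|_\infty\le K_1\sqrt\delta$,*
$$A=\frac{4\delta N\,(\operatorname{Im}\gamma)\,|\hat f_m|^2}{|F_0|^2}+o(1). \tag{5.2}$$

*Proof.* We have
$$F=\langle W\phi_m,\phi_m\rangle+\langle WL^+W\phi_m,\phi_m\rangle+O(\|W\|^3).$$
Since $\varphi_m^2=1-2|\eta_m|(x_2-d)+O((x_2-d)^2)$, the first term equals
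$$\mu t-\mu|\eta_m|\Big(t^2+2\sum_{p\ge1}|\hat f_p|^2\Big)+i\delta N+O\big(\|f\|_\infty^3+\delta\|f\|_\infty\big).$$
By (2.4), $W$ differs from the form $\mu\int_0^1f\,(u\bar v)(x_1,d)\,dx_1$ by $O(\|f\|_\infty^{3/2}+\delta)$ in norm. The second term is therefore
$$\mu^2\sum_{p\ne0}G_{m+p}|\hat f_p|^2+O\big(t^2+\|f\|_\infty^{5/2}+\delta\|f\|_\infty+\delta^2\big).$$
Adding the two proves (5.1).

Now let $\|g\|_\infty\le K_1\sqrt\delta$. Then $\operatorname{Im}F_0\ge\delta N$ and $|F_0|\ge\mu|t|-C\delta$. Hence $|F_0|\ge c(|t|+\delta)$ and $F/F_0\to1$. The error in $e_m$ in (4.3) is $O(t^2+\delta)$, so it contributes $O(\sqrt\delta)$ to (4.4). Finally, (4.1) gives $\mu^2|\psi_0(d)|^2=4\eta_0\operatorname{Im}\gamma$. Substitution in (4.4) proves (5.2). ∎

*Proof of Theorem 5.1.* Dropping the second square in the denominator gives $\mathcal A(r)\le\mathcal A(0)$. The integral in the theorem is continuous in $\lambda$, is strictly less than $1$, and tends to zero as $\lambda\to0$ or $\lambda\to\infty$. Hence its maximum exists and is less than $1$.

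For the lower bound on $A_\delta^*$, take the deterministic shift $t=v\delta N/\mu$ and a single random harmonic with $S_{|m|}=\lambda\delta N/\operatorname{Im}\gamma$. The variable $|\hat f_m|^2/S_{|m|}$ is standard exponential, and the probability of meeting the mirror tends to zero. By (5.2) and dominated convergence, $\liminf A_\delta^*\ge\mathcal A(r)$.

For the upper bound, take any sequence of admissible profiles $h_\delta$ with $\delta\to0$. Pass to a subsequence along which the means and variances converge. Using the same normal variables for every $\delta$, we may assume that $h_\delta\to h_\infty$ almost surely. There are three cases.

*Case 1: $h_\infty$ is not almost surely the constant $d$.* Let $\mathcal H$ be the affine space supporting its law, and let $\mathcal H_+$ be the convex, relatively open set of positive profiles in $\mathcal H$.

The lossless problem is invertible at some point of $\mathcal H_+$. If the limiting mean differs from $d$, or the limiting $S_0$ is positive, choose a nonresonant constant profile. Otherwise some limiting $S_p$ with $p\ge1$ is positive, and we choose $d+\epsilon\cos2\pi px_1$. For small $\epsilon\neq0$, (5.1) with $\delta=0$ gives $F=\gamma_p\epsilon^2/4+o(\epsilon^2)\ne0$.

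Locally on $\mathcal H_+$, flatten the interface by a map that is linear in $x_2$ on $[0,h]$ and on $[h,b]$. The lossless forms then become a real-analytic family of Fredholm operators of index zero. By finite-dimensional reduction, the noninvertible profiles are locally the zeros of an analytic determinant. Since $\mathcal H_+$ is connected and contains an invertible profile, they form a null set.

Thus $A(h_\delta)=O(\delta)$ for almost every sample with $\min h_\infty>0$. This event has positive probability, while the event $\min h_\infty=0$ has probability zero. By dominated convergence, the conditional mean tends to zero.

In the other two cases, $h_\delta=d+t+g$ with $t,g\to0$ almost surely, so the conditioning is asymptotically irrelevant. Put $\epsilon^2=\max_{p\ge1}S_p$. Along a further subsequence, $\epsilon^2/\delta$ either tends to infinity or stays bounded.

*Case 2: $\epsilon^2/\delta\to\infty$.* Choose $p\geq1$ with $S_p=\epsilon^2$. The variable $|\hat f_p|^2/\epsilon^2$ has density at most one and is independent of the other terms in $F_0$. Hence
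$$\mathbb P\big(|F_0|\le\epsilon^2/K_1\big)\le\frac2{K_1|\gamma_p|}.$$
Outside an event of probability $O(1/K_1)$, we therefore have $|F_0|>\epsilon^2/K_1$ and $\|g\|_\infty\le K_1\epsilon$. These inequalities imply $|F_0|\ge c(|t|+\epsilon^2)$, where $c$ depends on $K_1$.

For small $\delta$, (5.1) then gives $|F|\ge|F_0|/2$, and (4.3) gives $|e_m|\le C(|t|+\epsilon)$. Hence $|y_m|\le C/\epsilon$ and $A\le C\delta/\epsilon^2\to0$. Letting $K_1\to\infty$ shows that $\mathbb EA\to0$.

*Case 3: $\epsilon^2/\delta$ is bounded.* Now $g/\sqrt\delta$ is tight, so (5.2) holds in probability. Both $A$ and the fraction in (5.2) lie in $[0,1]$, so their expectations differ by $o(1)$. Condition on $t$ and on all harmonics except the $|m|$th. Then
$$\frac{F_0}{\delta N}=v+iv'+(r+i)\lambda x,\qquad\lambda=\frac{S_{|m|}\operatorname{Im}\gamma}{\delta N},$$
where $v\in\mathbb R$ and $v'\ge1$ are fixed and $x$ is standard exponential. The conditional expectation of the fraction in (5.2) is therefore at most $\mathcal A(r)$. ∎

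## 6 Examples

**Example 1 (the constant $\mathcal A(0)$ is sharp).** Let $\varrho=2\pi/3$, and take $P=1$, $\theta=\pi/4$, $k^2=2\varrho^2$ and $\mu=25\varrho^2$. Then $\kappa_n=(1+3n)\varrho$, and the only real $\beta_n$ are
$$(\beta_0,\beta_{-1},\beta_1,\beta_{-2})=\varrho\,(\sqrt{26},\sqrt{23},\sqrt{11},\sqrt2).$$
The order $m=-1$ is resonant at a sequence of thicknesses $d_j=d_0+j\pi/\beta_{-1}$, $j\ge0$.

The four square roots are linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(\beta_0d_j,\beta_1d_j,\beta_{-2}d_j)$ are dense modulo $\pi$. Along a subsequence we can therefore arrange that
$$\cot\beta_0d_j\to0,\qquad\cot\beta_1d_j\to0,\qquad G_{-2}\to2|\eta_{-1}|/\mu.$$
Then $\gamma_1\to i\mu^2/\eta_0$, so these thicknesses are eventually regular and $r\to0$. By dominated convergence, $\mathcal A(r)\to\mathcal A(0)$. No smaller constant can replace $\mathcal A(0)$ in Theorem 5.1.

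**Example 2 (the ceiling is due to Gaussian statistics).** At a regular thickness, let $\Theta$ be uniform on $[0,2\pi)$ and put
$$h(x_1)=d-\frac{r\delta N}{\mu}+2\sqrt{\frac{\delta N}{\operatorname{Im}\gamma}}\,\cos(2\pi mx_1+\Theta).$$
This stationary process is a randomly shifted, critically coupled grating. It has $F_0=2i\delta N$, so (5.2) gives $A\to1$ for every sample.

Thus, in one and the same cell, the best mean absorptance has order $\sqrt\delta$ in the family of [11], tends to $\mathcal A(r)<1$ over the Gaussian textures of Theorem 5.1, and tends to $1$ over general stationary textures.

## References

[1] G. Bao, Y. Cao, J. Lin and H. W. van Wyk, *Computational optimal design of random rough surfaces in thin-film solar cells*, Commun. Comput. Phys. (2019).

[2] G. Bao, Y. Lin and X. Xu, *Stability for the Helmholtz equation in deterministic and random periodic structures*, arXiv:2210.10359.

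[3] C. Battaglia et al., *Light trapping in solar cells: can periodic beat random?*, ACS Nano, **6** (2012), 2790–2797.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] S. N. Chandler-Wilde and P. Monk, *Existence, uniqueness, and variational methods for scattering by unbounded rough surfaces*, SIAM J. Math. Anal., **37** (2005), 598–618.

[6] S. Collin and M. Giteau, *Upper bounds on broadband absorption*, arXiv:2407.19559.

[7] J. M. Combes and P. D. Hislop, *Some remarks on spectral averaging and the local density of states for random Schrödinger operators on $L^2(\mathbb R^d)$*, arXiv:2010.02679.

[8] H. A. Haus, *Waves and Fields in Optoelectronics*, Prentice-Hall, 1984.

[9] Z. Hu, L. Yuan and Y. Y. Lu, *Resonant field enhancement near bound states in the continuum on periodic structures*, arXiv:1911.10058.

[10] D. Lafontaine, E. A. Spence and J. Wunsch, *For most frequencies, strong trapping has a weak effect in frequency-domain scattering*, arXiv:1903.12172.

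[11] Q. Li, G. Bao, Y. Cao and J. Lin, *A stochastic gradient descent method for computational design of random rough surfaces in solar cells*.

[12] O. R. Pembery and E. A. Spence, *The Helmholtz equation in random media: well-posedness and a priori bounds*, arXiv:1805.00282.

[13] S. P. Shipman and S. Venakides, *Resonant transmission near nonrobust periodic slab modes*, Phys. Rev. E, **71** (2005), 026611.

[14] N. Tavakoli et al., *Over 65% sunlight absorption in a 1 μm Si slab with hyperuniform texture*, ACS Photonics, **9** (2022), 1206–1217.

[15] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, **44** (1981), 9–15.

[16] E. Yablonovitch, *Statistical ray optics*, J. Opt. Soc. Am., **72** (1982), 899–907.

[17] Z. Yu, A. Raman and S. Fan, *Fundamental limit of nanophotonic light trapping in solar cells*, Proc. Natl. Acad. Sci. USA, **107** (2010), 17491–17496.
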